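# How Much Can JOBS Gain over the LASSO? An Exact Error Formula and the Sharp Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** JOBS, introduced by Liu, Chin and Tran, fits one estimate to each of $K$ bootstrap samples of the measurements, couples the estimates by an $\ell_{1,2}$ penalty, and averages them. In simulations it outperforms the optimally tuned LASSO when measurements are scarce. In this paper we determine how large that advantage can be. For $m$ Gaussian measurements in dimension $n$, with $m/n\to\delta$ and $K\to\infty$, we reduce JOBS to one explicit convex program on the full data and compute its limiting mean squared error. We then prove that the largest ratio of the tuned LASSO error to the JOBS error, over all signal distributions, noise levels, sampling ratios and penalty weights, is $1+\delta^{1/3+o(1)}$ as $\delta\to0$. A three-point signal distribution at 0 dB attains the exponent. We also show that bootstrapping and subsampling achieve exactly the same errors, which confirms a conjecture of Liu, Chin and Tran in this regime.

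## I. Introduction

In sparse recovery one observes $y=Ax^\star+z$, where $A\in\mathbb R^{m\times n}$ is known and $z$ is noise. The standard estimate of $x^\star$ is the LASSO [2]:
$$\min_x\ \frac1{2\lambda}\|y-Ax\|_2^2+\|x\|_1.\tag{1}$$

Resampling offers several ways to modify (1). Bagging [3] averages solutions computed separately on bootstrap samples, and Bolasso [4] intersects their supports. JOBS [1] solves for all $K$ estimates together under a row sparsity penalty. In the experiments of [1] it beats the tuned LASSO, by a margin that widens as $m$ decreases. The error bounds in [1] do not decide how large the margin can be. They contain a factor $\sqrt{L/m}$ that favors a small sample size $L$, and a restricted isometry constant that favors a large one.

Exact asymptotic errors are known for the LASSO [5], [6]. They are also known for ensembles whose members are fitted separately: least squares and ridge regression [7], [8], generalized linear models [9], and regularized M-estimators [10]. These results do not cover a penalty that couples the members. The recent matrix min-max theorem [11] allows such penalties, but for a fixed number of columns. Celentano and Montanari [13] compare the class of convex penalties with the Bayes estimator. Guo, Weng and Maleki [14] show, in the sequence model, that extra linear shrinkage improves soft thresholding to second order at moderate signal strength. To our knowledge, neither the exact error of JOBS nor its largest advantage over (1) has been determined.

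This paper makes four contributions. *(i)* We prove a lower bound on the error of JOBS that holds for every signal distribution: its relative gain over the tuned LASSO is at most $\delta^{1/3-o(1)}$. *(ii)* We construct an example with gain $\delta^{1/3+o(1)}$. *(iii)* To obtain these bounds, we derive an equivalent program for JOBS and its exact error. *(iv)* We prove the asymptotic form of the conjecture in [1, Sec. VI-B] that bootstrapping and subsampling have similar best performance.

Section II describes the method and the model. Section III collects background results, Section IV states the theorems, and Section V proves them. One random matrix lemma is proved in the Appendix.

## II. The Method: JOBS

### A. JOBS and the Measurement Model

Draw $K$ independent multi-sets $\mathcal I_1,\dots,\mathcal I_K$ of $L$ row indices, uniformly with replacement (*bootstrap*) or without replacement (*subsampling*). The notation $[\mathcal I]$ selects rows, with multiplicity. For $X=(x_1,\dots,x_K)\in\mathbb R^{n\times K}$, put $\omega_i(X)=(K^{-1}\sum_jX_{ij}^2)^{1/2}$. Let $X^\sharp$ minimize
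$$J(X)=\frac1{2\lambda K}\sum_{j=1}^K\|y[\mathcal I_j]-A[\mathcal I_j]x_j\|_2^2+\sum_{i=1}^n\omega_i(X).\tag{2}$$
The JOBS estimate $x^J$ is the average of the columns of $X^\sharp$. This is the penalized program simulated in [1], with weight $\lambda\sqrt K$.

We assume throughout:

- $A$, $z$, $x^\star$ and the samples are independent. The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$, and those of $z$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.
- The entries of $x^\star$ are i.i.d. copies of $X_\star$, with $0<\mathbb EX_\star^2<\infty$.
- As $n\to\infty$, we have $m/n\to\delta>0$, $L/m\to\rho>0$, $K\to\infty$ and $\ln K=o(n)$. The weight $\lambda>0$ is fixed. For subsampling, $\rho<1$.

The number $K$ may grow arbitrarily slowly. Let $N$ denote the limiting multiplicity of a row in a sample. It is Poisson$(\rho)$ for the bootstrap and Bernoulli$(\rho)$ for subsampling.

### B. Intuitive Explanation of the Exponent

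Since $\omega=\min_{w\ge0}\frac12(\omega^2/w+w)$, program (2) consists of $K$ ridge regressions with common weights $w$. This decoupling of the $\ell_{1,2}$ norm is well known; see [12]. For fixed weights, averaging resampled ridge regressions amounts to raising the ridge penalty [7], [8]. In JOBS the increase depends on $w$, which is itself being optimized.

The outcome is a thresholding rule whose slope just above its threshold $a$ is less than one. A smaller slope helps only with entries of size below $a/2$. At unit noise, those entries carry energy $O(\delta)$, and about a fraction $e^{-a^2/8}$ of it can be recovered. The zero entries cost about $e^{-a^2/2}$. These two terms balance when $e^{-a^2/8}=\delta^{1/3}$. The proofs do not rely on this heuristic.

## III. Preliminaries

### A. Soft Thresholding and the LASSO

Let $G$ be standard normal with density $\phi$, independent of $X_\star$. Put $\eta_p(v)=\operatorname{sign}(v)(|v|-p)_+$ and $r_p(x)=\mathbb E(\eta_p(x+G)-x)^2$. It is standard [15] that
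$$r_p(x)=r_p(0)+\int_0^{|x|}2u\,\mathbb P(|u+G|\le p)\,du,\qquad r_p(0)\sim\frac{4\phi(p)}{p^3}\quad(p\to\infty).\tag{3}$$
Let $R_{\ell_1}$ be the infimum over $\lambda$ of the limiting per-coordinate squared error of (1).

**Theorem 1 (Error of the tuned LASSO, [5] and [6, Cor. 1]).** *Let $S(\tau)=\tau^2\inf_{p\ge0}\mathbb E\,r_p(X_\star/\tau)$. Then $R_{\ell_1}=S(\tau_1)$, where $\tau_1$ is the unique positive solution of $\tau_1^2=\sigma^2+S(\tau_1)/\delta$.*

**Lemma 2 (Comparison).** *Suppose $\tau^2=\sigma^2+R/\delta$.*

*(i) If $\mathbb E\,r_p(\vartheta X_\star/\tau)\le R/\tau^2$ for some $p$ and some $\vartheta\in(0,1]$, then $R_{\ell_1}\le R/\vartheta^2$.*

*(ii) If $S(\tau)\ge R$, then $R_{\ell_1}\ge S(\tau)$.*

*Proof.* By (3), $r_p(x)$ increases and $r_p(x)/x^2$ decreases in $|x|$. So $S$ is nondecreasing, and $(\sigma^2+S(u)/\delta)/u^2$ is strictly decreasing. In (i) the latter is at most one at $u=\tau/\vartheta$, so $\tau_1\le\tau/\vartheta$. In (ii) it is at least one at $u=\tau$, so $\tau_1\ge\tau$. Apply $S$ to these inequalities. ∎

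### B. Gaussian Matrices

**Theorem 3 (Convex Gaussian min-max theorem [16]).** *Let the matrix $\Gamma$ and the vectors $g,g'$ have i.i.d. standard normal entries. Let $\mathcal S,\mathcal U$ be compact, $v(\cdot)$ affine and $\Psi$ continuous. Put*
$$P_1=\min_{\xi\in\mathcal S}\max_{u\in\mathcal U}\ u^T\Gamma v(\xi)+\Psi(\xi,u),$$
*and define $P_2$ by replacing $u^T\Gamma v$ with $\|v\|_2\,g'^Tu+\|u\|_2\,g^Tv$. Then $\mathbb P(P_1<c)\le2\mathbb P(P_2\le c)$. If the sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(P_1>c)\le2\mathbb P(P_2\ge c)$.*

A submatrix $A'$ of $A$ with at least $cn$ distinct rows satisfies $\|x\|_2\le C(\|A'x\|_2+\|x\|_1/\sqrt n)$ for all $x$, except with probability exponentially small in $n$. This is the robust null space property at sparsity proportional to $n$ [17, Chs. 4, 6, 9]. A union bound over the samples and Minkowski's inequality give, with probability tending to one,
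$$\frac1K\|X\|_F^2\le C\Big(\frac1K\sum_j\|A[\mathcal I_j]x_j\|_2^2+\frac1n\|\omega(X)\|_1^2\Big)\quad\text{for all }X.\tag{4}$$

## IV. Theoretical Results for JOBS

### A. An Equivalent Program

For $w\in[0,\infty)^n$, let $\chi(w)\ge0$ be the unique solution of
$$\frac{\chi}{\Theta(\chi)}=\frac1m\sum_i\frac{w_i}{\Theta(\chi)+w_i},\qquad\text{where }\ \Theta(\chi)=\Big(\mathbb E\frac N{\lambda+N\chi}\Big)^{-1}.\tag{5}$$
Put $\gamma(w)=\Theta(\chi(w))-\chi(w)$ and
$$\Phi(x,w)=\frac{\|y-Ax\|_2^2}{2\gamma(w)}+\pi(x,w),\qquad \pi(x,w)=\frac12\sum_i\Big(\frac{x_i^2}{w_i}+w_i\Big).\tag{6}$$
Here $x^2/0$ means $0$ if $x=0$ and $\infty$ otherwise.

**Theorem 4 (JOBS: Equivalent program).** *The function $\Phi$ is convex, and its minimizer $(\hat x,\hat w)$ satisfies $\|x^J-\hat x\|_2^2/n\to0$ in probability.*

If $\gamma(w)$ is replaced by the constant $\lambda$, then (6) is the LASSO. So the function $\gamma$ captures the whole effect of resampling.

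### B. Noisy Recovery Performance

Fix $t,\theta,\beta>0$. Each $v\in\mathbb R$ determines a unique $h\in(-1,1)$ through the first two equations below, and we define $\eta$ and $q$ by the last two:
$$v=(t+w)h,\quad w=\theta\Big(\frac\beta{\sqrt{1-h^2}}-1\Big)_+,\qquad \eta(v)=wh,\quad q(v)=\frac w{\theta+w}.\tag{7}$$

**Theorem 5 (JOBS: Exact error).** *With $\theta=\Theta(\chi)$, $\kappa=\Theta'(\chi)$ and $V=X_\star+\tau G$, the system*
$$\tau^2=\sigma^2+\delta^{-1}\mathbb E(\eta(V)-X_\star)^2,\tag{8a}$$
$$\theta-\chi=t\big(1-\delta^{-1}\mathbb E\eta'(V)\big),\tag{8b}$$
$$\chi=\theta\,\delta^{-1}\mathbb Eq(V),\tag{8c}$$
$$\beta^2\big(1-\kappa\delta^{-1}\mathbb Eq(V)^2\big)=(\kappa-1)\tau^2/t^2\tag{8d}$$
*has a unique positive solution $(\tau,t,\beta,\chi)$. Moreover, in probability,*
$$\|x^J-x^\star\|_2^2/n\to R_J:=\mathbb E(\eta(V)-X_\star)^2.$$

**Proposition 6 (Bootstrap and subsampling).** *Fix $X_\star$, $\sigma$ and $\delta$. As $\lambda$ and $\rho$ vary, the bootstrap with $\rho\in(0,\infty)$ and subsampling with $\rho\in(0,1)$ attain the same set of values $R_J$.*

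### C. The Largest Gain over $\ell_1$ Minimization

**Theorem 7 (JOBS: Lower bound for every signal).** *For every $\epsilon>0$ there is $\delta_0>0$ with the following property. For all $\delta<\delta_0$, all $X_\star,\sigma,\rho,\lambda$, and both sampling schemes,*
$$R_J\ge\frac{R_{\ell_1}}{1+\delta^{1/3-\epsilon}}.$$

**Theorem 8 (JOBS: Matching example).** *For every $\epsilon>0$ and all sufficiently small $\delta$, there are a symmetric three-point distribution $X_\star$, a noise level $\sigma$, and parameters $\rho,\lambda$ for either scheme, such that*
$$R_J\le\frac{R_{\ell_1}}{1+\delta^{1/3+\epsilon}}.$$
*The signal-to-noise ratio $\mathbb EX_\star^2/(\delta\sigma^2)$ of the example tends to one as $\delta\to0$.*

Together, the two theorems give
$$\sup_{X_\star,\,\sigma,\,\rho,\,\lambda}\ \frac{R_{\ell_1}}{R_J}=1+\delta^{1/3+o(1)}\qquad(\delta\to0).$$
So the improvement reported in [1] does occur, even against the optimally tuned LASSO. However, it vanishes under strong undersampling, uniformly over all signal distributions. In this model, no sharpening of the error bounds of [1] can establish a larger exponent of gain.

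## V. Proofs of Main Theoretical Results

The letters $c,C$ denote positive constants that may change from line to line. In Sections V-B and V-C, the symbols $O$ and $o$ refer to $n\to\infty$ and hold in probability. In Sections V-E and V-F they refer to $\delta\to0$.

### A. Properties of $\gamma$

With $\varphi=N/(\lambda+N\chi)$ we have $\Theta'=\mathbb E\varphi^2/(\mathbb E\varphi)^2$. The Cauchy–Schwarz inequality gives $\Theta'\ge1/\mathbb P(N>0)>1$ and $\Theta''\le0$. Hence
$$\Theta(\chi)-\chi\Theta'(\chi)\ge\Theta(0)>0.\tag{9}$$
The left side of (5) therefore has derivative at least $\Theta(0)/\Theta^2$, while the right side is nonincreasing and tends to zero. So $\chi(w)$ is well defined and smooth. Also $\chi(w)\le\|w\|_1/m$ and $\gamma(w)\ge\Theta(0)$.

Write $\theta=\Theta(\chi)$, $\kappa=\Theta'(\chi)$, $q_i=w_i/(\theta+w_i)$ and $Q=m^{-1}\sum_iq_i^2\le\chi/\theta$. Implicit differentiation gives
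$$\frac{\partial\gamma}{\partial w_i}=\frac\nu m(1-q_i)^2,\qquad\nu=\frac{\kappa-1}{1-\kappa Q}.$$
By (9), $1-\kappa Q\ge\Theta(0)/\theta$. Thus $\theta,\gamma,\nu$ are bounded above and away from zero when $\|w\|_1=O(n)$. Hats mark these quantities evaluated at $\hat w$.

**Lemma 9 (Growth).** *The function $\gamma$ is concave. Suppose that $\alpha>0$, $\beta^2=\hat\nu\alpha^2$ and, for all $i$,*
$$\hat x_i=\hat w_ih_i,\qquad h_i^2+\beta^2(1-\hat q_i)^2\le1,\ \text{ with equality if }\hat w_i>0.\tag{10}$$
*Then $P(x,w)=\pi(x,w)-h^Tx-\frac12m\alpha^2\gamma(w)$ satisfies*
$$P(x,w)-P(\hat x,\hat w)\ge\sum_i\frac{(x_i-w_ih_i)^2}{2w_i}+\frac{\beta^2\Theta(0)}2\sum_i(q_i-\hat q_i)^2.$$

*Proof.* By (5), $m\chi=\sum_i\theta q_i$. We also have the identity
$$\theta q_i=\theta\hat q_i^2+w_i(1-\hat q_i)^2-(\theta+w_i)(q_i-\hat q_i)^2.$$
Sum over $i$ and subtract the same identity at $\hat w$. Then use $\theta-\hat\theta\le\hat\kappa(\chi-\hat\chi)$ and $\gamma-\hat\gamma\le(\hat\kappa-1)(\chi-\hat\chi)$ to get
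$$\gamma(w)-\hat\gamma\le\frac{\hat\nu}m\sum_i\big[(1-\hat q_i)^2(w_i-\hat w_i)-\Theta(0)(q_i-\hat q_i)^2\big].$$
This holds for every $\hat w$, so $\gamma$ is concave. Next,
$$\pi(x,w)-h^Tx=\sum_i\Big[\frac{(x_i-w_ih_i)^2}{2w_i}+\frac{w_i(1-h_i^2)}2\Big].$$
The result follows because $(w_i-\hat w_i)\big(1-h_i^2-\beta^2(1-\hat q_i)^2\big)\ge0$ by (10). ∎

### B. Proof of Theorem 4

*Step 1: the minimizer of $\Phi$.* Since $\gamma$ is positive and concave, $\Phi$ is convex. At a minimizer put $\hat u=(y-A\hat x)/\hat\gamma$, $h=A^T\hat u$ and $\alpha^2=\|\hat u\|_2^2/m$. The optimality conditions are (10), and $\alpha>0$ because $y\ne0$. Moreover $\Phi\ge\hat u^Ty+P$, with equality at $(\hat x,\hat w)$. Lemma 9 shows that the minimizer is unique.

Comparison with $\Phi(0,0)$ gives $\|\hat w\|_1,\|\hat x\|_1=O(n)$ and $\alpha=O(1)$. Section III-B then gives $\|\hat x\|_2^2=O(n)$.

Also, $\alpha$ is bounded away from zero. If $\alpha=o(1)$, then (10) gives $|h_i|\ge1/2$ on the support of $\hat x$, so that support has size $o(n)$. Since $A^Tz$ is Gaussian given $z$,
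$$\hat\gamma\,z^T\hat u=\|z\|_2^2+(A^Tz)^T(x^\star-\hat x)=m\sigma^2+o(n).$$
This contradicts $\alpha=o(1)$.

Finally, the law of $(A,y)$ is invariant under left rotations, so the direction of $\hat u$ is uniform. Hence $\hat u$ is the sum of a vector with bounded entries and a vector whose norm is an arbitrarily small multiple of $\sqrt n$.

*Step 2: test vectors.* Fix an integer $B\geq1$. Let $N_{jr}$ be the multiplicity of row $r$ in $\mathcal I_j$, and put $D_j=\lambda^{-1}\operatorname{diag}(N_{jr}\wedge B)_r$. Define $\Theta_B,\chi_B,\gamma_B$ using $N\wedge B$ in place of $N$. For $w\in[0,B]^n$ and $u\in\mathbb R^m$, put $W=\operatorname{diag}(w)$, $M=AWA^T$ and
$$d_j=(I+D_jM)^{-1}(\gamma_B(w)D_j-I)u,\qquad e_j=\gamma_B(w)u-Md_j.\tag{11}$$
These satisfy $u+d_j=D_je_j$. The next lemma is proved in the Appendix.

**Lemma 10 (Uniform near-orthogonality).** *For fixed $B$,*
$$\sup_{w\in[0,B]^n,\ \|u\|_\infty\le1}(nK)^{-1/2}\big\|(d_1,\dots,d_K)\big\|_{\rm op}\to0\quad\text{in probability.}$$

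The maps $u\mapsto d_j$ have bounded operator norm. By Step 1, for $u=\hat u$ the average $\bar d=K^{-1}\sum_jd_j$ therefore has norm $o(\sqrt n)$, uniformly in $w$.

Now let $B\to\infty$ so slowly that $B\|\bar d\|_2=o(\sqrt n)$ still holds. For $u$ any bounded multiple of $\hat u$, (11) gives
$$\frac1K\sum_j\big(e_j^TD_je_j+d_j^TMd_j\big)=\gamma_B\|u\|_2^2+(\gamma_Bu-Mu)^T\bar d=\gamma_B\|u\|_2^2+o(n).\tag{12}$$
We also have $\gamma_B(w\wedge B)=\gamma(w)+o(1)$, uniformly on $\|w\|_1\le Cn$. Indeed, the roots of (5) stay bounded, both sides of (5) change by $o(1)$, and their difference has derivative bounded away from zero.

*Step 3: a lower bound on $J$.* Suppose $J(X)=O(n)$. By (4), $\omega=\omega(X)$ satisfies $\|\omega\|_2^2=O(n)$. Let $\bar x$ be the column average of $X$, and take $u=\hat u$ and $w=\omega\wedge B$. The loss in (2) is at least
$$\frac1K\sum_j\Big[(u+d_j)^T(y-Ax_j)-\tfrac12e_j^TD_je_j\Big].$$
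Write $x_j=\bar x+(x_j-\bar x)$ and use
$$d_j^TA(x_j-\bar x)\le\tfrac12d_j^TMd_j+\sum_i\frac{(X_{ij}-\bar x_i)^2}{2w_i}.$$
By (12) and $1/w_i\le1/\omega_i+1/B$, the loss is at least
$$\hat u^T(y-A\bar x)-\tfrac12m\alpha^2\gamma(\omega)-\sum_i\frac{\omega_i^2-\bar x_i^2}{2\omega_i}-o(n).$$
Adding $\sum_i\omega_i$ gives, uniformly over such $X$,
$$J(X)\ge\Phi(\hat x,\hat w)+P(\bar x,\omega)-P(\hat x,\hat w)-o(n).\tag{13}$$

*Step 4: an upper bound on $\min J$.* Take $w=\hat w\wedge B$ and $u=\hat\gamma\hat u/\gamma_B(w)$. Let $X^\circ$ have columns $x_j^\circ=\hat x+WA^Td_j$. Their residuals are $y-Ax_j^\circ=e_j$. From $\omega_i\le\frac12(\hat w_i+\omega_i^2/\hat w_i)$ we obtain
$$\sum_i\omega_i(X^\circ)\le\pi(\hat x,\hat w)+B\|A^T\bar d\|_1+\frac1{2K}\sum_jd_j^TMd_j.$$
By (12), the objective of $X^\circ$ with truncated multiplicities is at most $\Phi(\hat x,\hat w)+o(n)$.

Truncation matters only for the bootstrap. Condition on $(A,y)$ and the truncated multiplicities, which determine $X^\circ$. Within each sample, the excesses $N_{jr}-B$ are exchangeable over the rows with $N_{jr}\ge B$. For fixed $B$, their average tends to $\mathbb E(N-B)_+/\mathbb P(N\ge B)\le\rho$, uniformly in $j$. So, if $B$ grows slowly enough, removing the truncation multiplies the conditional expected loss by at most $1+O(1/B)$. Markov's inequality, applied to the increase, gives $J(X^\circ)\le\Phi(\hat x,\hat w)+o(n)$.

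*Step 5: conclusion.* By (13), Lemma 9 and convexity, the matrices $X^\sharp$, $X^\circ$ and their midpoint all have $J=\Phi(\hat x,\hat w)+o(n)$. For each of them, Lemma 9 at $w=\omega(X)$ gives $\sum_i(q_i-\hat q_i)^2=o(n)$. Then (5) gives $\theta=\hat\theta+o(1)$. Since $\omega_i=\theta q_i/(1-q_i)$, we get $\omega_i^2=\hat w_i^2+o(1)$ outside $o(n)$ coordinates.

By the parallelogram law, $\omega_i(X^\sharp-X^\circ)=o(1)$ outside $o(n)$ coordinates. This vector has squared $\ell_2$ norm $O(n)$, so its $\ell_1$ norm is $o(n)$. The midpoint inequality for the quadratic loss gives
$$K^{-1}\sum_j\|A[\mathcal I_j](x_j^\sharp-x_j^\circ)\|_2^2=o(n).$$
Now (4) yields $\|X^\sharp-X^\circ\|_F^2=o(nK)$. The column average of $X^\circ$ is $\hat x+WA^T\bar d$, which is within $o(\sqrt n)$ of $\hat x$. ∎

### C. Proof of Theorem 5

Let $g\in\mathbb R^n$ be standard normal, and put
$$\tau(x)^2=\sigma^2+\frac{\|x-x^\star\|_2^2}m,\qquad Z(x)=\tau(x)-\frac{g^T(x-x^\star)}m,\qquad\tilde\Phi=\frac{mZ(x)_+^2}{2\gamma(w)}+\pi(x,w).$$
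A minimizer $(\tilde x,\tilde w)$ of $\tilde\Phi$ satisfies (10) with $\alpha=Z_+/\gamma$ and $h=\alpha\big(g-(\tilde x-x^\star)/\tau\big)$.

As in Step 1 above, $\|\tilde x\|_1,\|\tilde w\|_1=O(n)$ and $Z_+=O(1)$. Splitting the entries of $g$ at a large constant gives $g^T(\tilde x-x^\star)\le O(n)+m\tau/2$, so $\tau=O(1)$. If $\alpha=o(1)$, then $\tilde x$ would have $o(n)$ nonzero entries, which forces $Z\ge\sigma-o(1)$. So $\alpha$ is bounded away from zero.

We have $\tilde\Phi\ge m\alpha Z-\frac12m\alpha^2\gamma+\pi$, with equality at the minimizer. Since $\sigma>0$, the function $m\tau(x)$ is strongly convex on $\|x\|_2\le C\sqrt n$. On that ball Lemma 9 gives
$$\tilde\Phi(x,w)\ge\tilde\Phi(\tilde x,\tilde w)+c\|x-\tilde x\|_2^2+c\|q-\tilde q\|_2^2.\tag{14}$$

Put $t=\tau/\alpha$. Then $\tilde x+th=x^\star+\tau g$, so (10) says that $\tilde x_i=\eta(x_i^\star+\tau g_i)$. The parameters $(\tau,t,\theta,\beta)$ stay in a compact subset of $(0,\infty)^4$. The definitions of $\tau,\alpha,\chi,\beta$ are the empirical versions of (8a)–(8d), where for (8b) we use $\mathbb E[G\eta(V)]=\tau\mathbb E\eta'(V)$. By the uniform law of large numbers, every limit point solves (8). Its $\chi$ is positive by (8c), because $V$ is unbounded.

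Conversely, replace $m^{-1}\sum_i$ by $\delta^{-1}\mathbb E$ in $\tilde\Phi/m$. Any solution of (8) gives functions $x,w$ of $(X_\star,G)$ that satisfy (10) for this functional. The proof of (14) applies unchanged and shows that $x$ and $q$ are unique. They determine $\tau,\chi,t,\beta$ through (8). So the solution is unique. It follows that $\|\tilde x-x^\star\|_2^2/n\to R_J$ and that $\min\tilde\Phi/n$ converges to a constant $\Phi_*$.

It remains to pass from $\tilde\Phi$ to $\Phi$. With probability tending to one, both minimizers lie in the compact convex set
$$\mathcal S=\{(x,w):\ |x_i|\le w_i,\ \|w\|_1\le Cn,\ \|x\|_2\le C\sqrt n\}.$$
On $\mathcal S$, the function $\pi$ is continuous, and $\Phi=\max_u\,[u^T(y-Ax)-\frac12\gamma\|u\|_2^2+\pi]$ over a ball of radius $C'\sqrt n$. Here $y-Ax=\Gamma v$, with $\Gamma=(\sqrt mA,\ z/\sigma)$ and $v=((x^\star-x)/\sqrt m,\ \sigma)$.

The auxiliary objective of Theorem 3, maximized over $u$, is $\tilde\Phi+o(n)$ uniformly on $\mathcal S$. Hence $\min\Phi/n\to\Phi_*$. Now restrict to the part of $\mathcal S$ where $|\|x-x^\star\|_2^2/n-R_J|\ge\epsilon$. By (14) and the first inequality of Theorem 3, $\Phi/n\ge\Phi_*+c(\epsilon)$ there with probability tending to one. Thus $\|\hat x-x^\star\|_2^2/n\to R_J$, and Theorem 4 finishes the proof. ∎

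### D. Proof of Proposition 6

The scheme and the parameters $(\rho,\lambda)$ enter (8) only through $(\chi,\theta,\kappa)$. By (9), these satisfy $1<\kappa<\theta/\chi$. We show that each scheme realizes every such triple.

For subsampling, $\Theta(\chi)=(\lambda+\chi)/\rho$. Take $\rho=1/\kappa$ and $\lambda=\theta/\kappa-\chi$.

For the bootstrap, put $\Xi=N\chi/(\lambda+N\chi)$ and $b=\chi/\theta$. We need $\mathbb E\Xi=b$ and $\mathbb E\Xi^2=\kappa b^2\in(b^2,b)$. For each $\rho>-\ln(1-b)$, the first equation determines $\lambda$, continuously in $\rho$. As $\rho\downarrow-\ln(1-b)$, we have $\lambda\to0$ and $\mathbb E\Xi^2\to b$. As $\rho\to\infty$, we have $N/\rho\to1$ in probability and $\mathbb E\Xi^2\to b^2$. The intermediate value theorem gives the required $\rho$. ∎

### E. Proof of Theorem 7

Fix a small $\epsilon>0$ and any sequence of instances with $\delta\to0$. It suffices to find a subsequence on which $R_{\ell_1}\le(1+\delta^{1/3-6\epsilon})R_J$ eventually. Constants may depend on $\epsilon$ and on the subsequence.

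Rescale $(X_\star,\sigma,\lambda)$ so that $\tau=1$. Put
$$X=|X_\star|,\quad r(x)=\mathbb E(\eta(x+G)-x)^2,\quad \bar r=\mathbb Er(X)=R_J,\quad\bar r_p=\mathbb Er_p(X).$$
By (8a), $\bar r<\delta$.

In (7), $wh$ is convex and nondecreasing in $h\ge0$. Hence $\psi(v)=v-\eta(v)=th$ is odd and increasing, it is concave on $[0,\infty)$, and $\psi'\le1$. The function $\eta$ vanishes exactly on $[-a_0,a_0]$, where $a_0=t\sqrt{(1-\beta^2)_+}$.

Stein's formula gives $r(x)=1+\mathbb E(\psi^2-2\psi')(x+G)$, which increases in $|x|$. So $r(0)<\delta$. Define $a$ by $r_a(0)=r(0)$. Then $a_0<a<t$ and $a\to\infty$.

Write $\|\varphi\|=(\mathbb E\varphi(G)^2)^{1/2}$. The odd and even parts of $e^{xG-x^2/2}-1$ have second moments $\sinh x^2$ and $\cosh x^2-1$. So Cauchy–Schwarz gives, for $x\ge0$,
$$|\mathbb E\varphi(x+G)-\mathbb E\varphi(G)|\le\|\varphi\|e^{x^2/2}\cdot\begin{cases}x,&\varphi\text{ odd},\\x^2,&\varphi\text{ even}.\end{cases}\tag{15}$$
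In particular $r(x)\ge x^2-2x\,\mathbb E\eta(x+G)\ge x^2/2$ for $x\le a/2$. Therefore
$$\mathbb E\min(X^2,a^2)\le8\delta.\tag{16}$$

For $v,x\ge0$, let $f_x(v)=\phi(v-x)+\phi(v+x)$ be the density of $|x+G|$, and let $\bar F_x$ be its tail. Put
$$g_x(v)=x\big(\phi(v-x)-\phi(v+x)\big)=vf_x(v)+f_x'(v).$$
We write $f,\bar F,g$ for the averages over $x=X$. Then
$$r(x)-r_p(x)=\int_0^\infty(\eta-\eta_p)\big[(\eta+\eta_p)f_x-2g_x\big]\,dv.\tag{17}$$

Passing to a subsequence, we may assume that $a\theta\to\infty$ or that $a\theta$ is bounded.

#### Case 1: $a\theta\to\infty$

*Step 1: $\eta$ is nearly linear near $a$.* For $v>a_0$, regard $\eta$ as the function $\xi(h)=\theta\beta h(1-h^2)^{-1/2}-\theta h$. There $\beta>\sqrt{1-h^2}$, so
$$\xi'\ge\theta\beta h^2(1-h^2)^{-3/2}\ge\frac{\theta h^2}{1-h^2},\qquad\xi''=3\theta\beta h(1-h^2)^{-5/2}.$$
Since $\eta'/\psi'=\xi'/t$ and $dv/dh=t+\xi'$,
$$0\le\frac d{dv}\ln\frac{\eta'}{\psi'}\le\frac3{h[t(1-h^2)+\theta h^2]}\le\frac6\psi+\frac9\theta.$$

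Call $[a-U/a,\,a+U/a]$ a *window* when $U$ is fixed. From $\eta(v)^2\,\mathbb P(|G|>v)\le r(0)$ we get $\eta(a-U/a)\le2e^{-U/2}/a$ eventually, for each fixed $U\ge0$. In particular $\psi\ge a/2$ on every window. So $\eta'/\psi'$ is constant up to a factor $1+o(1)$ on the part of any window that lies above $a_0$.

*Step 2: choice of a soft threshold.* Put $s=\psi'(a)/\eta'(a)$, $s_0=\min(s,1)$ and $x_0=(\frac12+\epsilon)a$. We find $a_1=a+O(1/a)$ and $v_1=a+O(1/a)$, with $a_0<a_1<v_1$, such that $e=\eta-\eta_{a_1}$ satisfies:

- **(A)** $r(0)-r_{a_1}(0)\ge c\,s_0\,r(0)$.
- **(B)** $\|(1+|v|)e\|\le s_0\,a^C\exp(-a^2/4)$.
- **(C)** $\int_0^{v_1}e_+(v)\,\phi(v-x_0)\,dv\le(1-c)\int_0^{v_1}e_-(v)\,\phi(v-x_0)\,dv$.

Along a further subsequence, either $s\to\infty$ or $s$ is bounded.

Suppose first that $s\to\infty$. By Step 1, $\eta'=o(1)$ and hence $\eta=o(1/a)$ on every window. Take $a_1=a+1/a$ and $v_1=a+2/a$. Then (A) follows from (3). For (B), use $\|e\|\le2\sqrt{r(0)}$ on $|v|\le2a$ and $|e(v)|\le|v|$ elsewhere.

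The integral on the right of (C) has order $H=\phi(a-x_0)/a^2$. On the left, $e_+\le\eta$, so any window contributes $o(H)$. For $v\le a$, the logarithmic derivative of $\phi(v-x_0)^2/\phi(v)$ is $2x_0-v\ge2\epsilon a$. By Cauchy–Schwarz, the range $v<a-U/a$ therefore contributes at most $CH\exp(-\epsilon U)$. Letting $U$ be large proves (C).

Suppose next that $s$ is bounded. By Step 1, $\eta'\ge c$ on the part of any window above $a_0$. Since $\eta(a)\le2/a$, this forces $a_0=a-O(1/a)$. Take $a_1=a_0+u_1/a$ with $u_1=(2+\epsilon)\ln(1+s)$. For $v=a_0+u/a$ with $u\geq0$,
$$a\,e(v)=\frac u{1+s}-(u-u_1)_++o(s)$$
locally uniformly in $u$. By concavity of $\psi$, we also have $|a\,e(v)|\le Cs(1+u)$ for all $u\ge0$, which gives (B). Dominated convergence in (17) gives
$$r(0)-r_{a_1}(0)=\frac{4\phi(a_0)}{a^3}\big[(1+s)^{-2}-(1+s)^{-2-\epsilon}+o(s)\big],$$
which is (A). Similarly, with $k=\frac12-\epsilon$,
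$$\int_0^\infty e(v)\phi(v-x_0)\,dv=\frac{\phi(a_0-x_0)}{k^2a^2}\big[(1+s)^{-1}-(1+s)^{-k(2+\epsilon)}+o(s)\big].$$
The bracket is at most $-cs$, because $k(2+\epsilon)<1$. Together with the bound on $|e|$, this gives (C) for $v_1=a+U/a$ with $U$ large.

*Step 3: JOBS is no better on entries $x\ge x_0$.* We show that $r(x)\ge r_{a_1}(x)$ for these $x$.

On $[0,\infty)$, the function $e=\min(v,a_1)-\psi$ changes sign once, from positive to negative. By (C) it does so before $v_1$. The ratio $\phi(v-x)/\phi(v-x_0)$ is nondecreasing in $v$, so (C) remains true with $x$ in place of $x_0$. The expression $2g_x-(\eta+\eta_{a_1})f_x$ is at most $2x\phi(v-x)$ everywhere, and at least $(2-o(1))x\phi(v-x)$ on $[a_1,v_1]$. Hence $[0,v_1]$ contributes a nonnegative amount to (17).

Put $T_x=a_1\bar F_x-f_x$. On $[v_1,\infty)$, the integrand of (17) equals $e^2f_x-2(\psi-a_1)T_x'$. Its integral is at least
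$$2(\psi(v_1)-a_1)T_x(v_1)+2\int_{v_1}^\infty\psi'\,T_x.$$
On $[v_1,v_1+1]$, the Gaussian hazard bound gives $f_x/\bar F_x\le(1+o(1))((v-x)_++1)\le a/2$. So $T_x\ge0$ on that interval, and
$$a_1\int_{v_1}^{v_1+1}\bar F_x\ge\frac{2a_1}{a}\big(1-\exp(-a/2)\big)\bar F_x(v_1)\ge\int_{v_1}^\infty f_x.$$
Thus $\int_{v_1}^bT_x\ge0$ for every $b\ge v_1$. Since $\psi'$ is nonnegative and nonincreasing, $\int_{v_1}^\infty\psi'T_x\ge0$. This proves the claim.

*Step 4: entries $x\le x_0$.* Put $\zeta=\exp(-(\frac18-\epsilon)a^2)$. Apply (15) to the odd function $e$ and to the even function $e(\eta+\eta_{a_1})$. By (A) and (B),
$$r(x)-r_{a_1}(x)\ge s_0\big(c\,r(0)-\zeta x^2\big)\qquad(0\le x\le x_0).$$
With Step 3 and (16), this gives $\bar r-\bar r_{a_1}\ge s_0\big(c\,r(0)/2-8\zeta\delta\big)$. If the right side is nonnegative, Lemma 2(i) gives $R_{\ell_1}\le R_J$.

Otherwise $r(0)\le C\zeta\delta$. Then (3) gives $\exp(-(\frac38+2\epsilon)a^2)\le\delta$, and so $\zeta\le\delta^{1/3-5\epsilon}$. Put $\vartheta^2=1-2\zeta$. By (3), $r_{a_1}(x)-r_{a_1}(\vartheta x)\ge\zeta x^2$ for $x\le x_0$. Therefore $r_{a_1}(\vartheta x)\le r(x)$ for every $x$, and Lemma 2(i) gives $R_{\ell_1}\le R_J/(1-2\zeta)$. This settles Case 1.

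#### Case 2: $a\theta$ is bounded

We show that $\bar r_p\le\bar r$ for some $p$. Then $R_{\ell_1}\le R_J$ by Lemma 2(i).

Put $Y=t\beta$ and $u(v)=\sqrt{t^2-\psi(v)^2}$. Then $\eta=\theta h(Y-u)_+/u$ and $Y^2q(1-q)=u(Y-u)_+$. By (9) and (8c), $\kappa\,\mathbb Eq\le\delta$. Equations (8b)–(8d) therefore give
$$0<\delta-\mathbb E\eta'(V)\le\delta\theta/t,\qquad\mathbb E\big[u(Y-u)_+(V)\big]\le\delta.\tag{18}$$

*Step 1: $Y$ is bounded.* Since $\eta'$ is nondecreasing in $|v|$, we have $\|\eta'\|^2\le\mathbb E\eta'(G)\le\mathbb E\eta'(V)<\delta$. Apply (15) when $X\le C_1$ and (16) when $X>C_1$, and let $C_1$ be large. This shows $\mathbb E\eta'(V)-\mathbb E\eta'(G)=o(\delta)$. So (18) gives
$$\mathbb E[G\eta(G)]=\mathbb E\eta'(G)\ge\delta/2.$$
Also $f\ge f_0\,\mathbb Ee^{-X^2/2}\ge f_0/2$. Hence $\mathcal Q=\mathbb E[u(Y-u)_+(G)]\le2\delta$.

Suppose that $Y\ge4u_2$ for a large constant $u_2$, and define $v_2>0$ by $u(v_2)=u_2$. We split $\mathbb E[G\eta(G)]$ into three parts, with constants independent of $u_2$.

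- The range $|G|>2a$ contributes $o(r(0))=o(\delta)$.
- For $|v|\le\min(2a,v_2)$ we have $v\eta\le Cu_2^{-2}\,u(Y-u)_+$. This range contributes at most $Cu_2^{-2}\mathcal Q$.
- If $v_2<2a$, then $v_2\asymp t\asymp a$. Integration by parts bounds the contribution of $|G|>v_2$ by $2\phi(v_2)(\eta(v_2)+1/v_2)\le C\phi(v_2)Y/(au_2)$. The interval where $u_2\le u\le2u_2$ ends at $v_2$ and has length at least $u_2^2/t$, so $\mathcal Q\ge c\,\phi(v_2)Yu_2^3/a$. This range contributes at most $Cu_2^{-4}\mathcal Q$.

For large $u_2$ the total is less than $\delta/2$, a contradiction. So $Y=O(1)$.

It follows that $a_0=t-O(1/t)$ and $t\theta=O(1)$. We have $\mathbb P(|G|>t)\le\mathbb E[G\eta(G)]\le\mathbb P(|G|>a_0)$. Moreover $\bar F_x$ and $f_x'$ differ from their values at $x=0$ by at most $C\min(x^2,1)$. Hence
$$\phi(t)\asymp t\delta,\qquad\bar F(t)\le C\delta,\qquad-f'\le Ct^2\delta\ \text{ on }[a_0,\infty).\tag{19}$$

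*Step 2: comparison with the threshold $t$.* Let $\Omega=\{(\xi,v):v>0,\ \eta_t(v)<\xi<\eta(v)\}$. Its slice at height $\xi>0$ is $t-\Delta(\xi)<v-\xi<t$, where $\Delta(\xi)$ is the value of $t-\psi$ at the point with $\eta=\xi$. At that point $u=Y\theta/(\theta+\xi/h)$ and $h\ge1/2$. So
$$\Delta(\xi)=\frac{u^2}{t+\psi}\asymp\frac{Y^2\theta^2}{t(\theta+\xi)^2},\qquad|\Omega|\asymp\frac{Y^2\theta}t.$$
By (17) and by integration by parts, respectively,
$$\bar r-\bar r_t=2\iint_\Omega\big(\xi f(v)-g(v)\big),\qquad\mathbb E\eta'(V)-\bar F(t)=-\iint_\Omega f'(v)\le C\delta t\theta.\tag{20}$$

Put $\Lambda=\ln(2+1/(t\theta))$, $k=1+2\sqrt\Lambda$ and $\mu=\max_{[t,\,t+1/k]}g$. We bound the first integral in (20) from below in three pieces.

- The terms $\xi f_x$ with $x\le t/2$ contribute at least $c\,\phi(t)\int_0^{1/t}\xi\Delta(\xi)\,d\xi\ge c\,\delta Y^2\theta^2\Lambda$.
- Where $\xi\le1/k$ we have $g\le C\mu$, because $g/\phi$ increases and $\phi(a_0)\le C\phi(t)$. The negative contribution there is at most $C\mu Y^2\theta/t$.
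- Where $\xi>1/k$, the variable $p=v-\xi$ lies in an interval of length $\Delta(1/k)$ ending at $t$. For $x\le t/2$ we have $\int_0^\infty g_x(p+\xi)\,d\xi=x\,\mathbb P(|G-p|\le x)\le x^2/t$. For $x>t/2$ we have $g_x-\xi f_x\le(x-\xi)_+\phi(p+\xi-x)$, whose integral is at most $\mathbb E(p-G)_+\le2t$. By (16), the negative contribution is at most $C\Delta(1/k)\delta/t\le C\delta Y^2\theta^2\Lambda/t^2$.

The third piece is negligible against the first. If $\bar r\ge\bar r_t$, we are done. Otherwise the bounds above give
$$\mu\ge c\,\delta t\theta\Lambda,\qquad\bar r_t-\bar r\le C\mu\theta/t.\tag{21}$$

*Step 3: a larger threshold does better.* For $x>t+k$ and $v\le t+1/k$,
$$g_x(v)\le(t+k)\phi(k-1)\le Cte^{-\Lambda}\le Ct^2\theta.$$
By (16) and (21), such entries contribute at most $C\delta\theta=o(\mu)$ to $g(v)$. For $0<x\le t+k$ and $v\ge t-1/k$,
$$\partial_v\ln g_x=x\coth(xv)-v\le k+2.$$
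Hence $g\ge c\mu$ on $[t-1/k,\,t]$, and $\int_0^tvg\,dv\ge ct\mu/k$.

Put $T(p)=p\bar F(p)-f(p)$. Stein's formula reads $\bar r_p=1+\mathbb E\min(V^2,p^2)-2\mathbb P(|V|\le p)$. Together with $g=vf+f'$, it gives
$$\frac{d\bar r_p}{dp}=2T(p),\qquad T'=\bar F-g,\qquad tT(t)=\bar r_t-\bar F(t)-\int_0^tvg\,dv.$$
By $\bar r<\delta$, (18), (20) and (21),
$$\bar r_t-\bar F(t)\le C\mu\theta/t+\delta\theta/t+C\delta t\theta\le C\mu/\Lambda.$$
This is negligible against $t\mu/k$, so $T(t)\le-c\mu/k$. By (19), $T'\le C\delta$ on $[t,\infty)$. So some $p>t$ satisfies
$$\bar r_p\le\bar r_t-\frac{c\mu^2}{\Lambda\delta}\le\bar r_t-c\mu t\theta<\bar r,$$
where the last two inequalities use (21) and $t\to\infty$. This settles Case 2 and proves the theorem. ∎

### F. Proof of Theorem 8

By Proposition 6 it suffices to treat subsampling. We first choose a signal and a rule (7) with $\tau=1$, and then find parameters for which they solve (8). The rule has its threshold at twice the signal amplitude and a small slope, as does the shrinkage estimator in [14].

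Fix a small $\epsilon>0$, and put
$$x_1^2=\big(\tfrac23-\epsilon\big)\ln\tfrac1\delta,\qquad a_0=2x_1,\qquad t^{-2}=\delta^{3\epsilon/2+\epsilon^2},\qquad\beta^2=1-a_0^2/t^2.$$
Let $X_\star=\pm x_1$ with probability $\delta/(4x_1^2)$ each, and $X_\star=0$ otherwise. Then $\mathbb EX_\star^2=\delta/2$. For each fixed $j\ge0$, Gaussian tail bounds give
$$\mathbb E\big[|V|^j;|V|>a_0\big]=\delta^{o(1)}\big(e^{-2x_1^2}+\delta e^{-x_1^2/2}\big)=\delta^{4/3-2\epsilon+o(1)}.\tag{22}$$

*The error of the rule.* Let $\theta\in[t/2,2t]$. For $0\le v\le t/2$, (7) gives $\eta\asymp t^{-2}\psi(\psi^2-a_0^2)_+$, where $\psi=v-\eta$. Hence $\eta(v)\le Ct^{-2}v^3\,\mathbf 1\{v>a_0\}$ for all $v\ge0$, and $\eta(v)\ge ct^{-2}$ for $v\ge a_0+1/a_0$. Consequently
$$\mathbb E[X_\star\eta(V)]\ge\delta^{1+o(1)}t^{-2}e^{-x_1^2/2}=\delta^{4/3+\epsilon+\epsilon^2+o(1)},\qquad\mathbb E\eta(V)^2\le\delta^{4/3+\epsilon+2\epsilon^2+o(1)}.$$
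So $R=\mathbb E(\eta(V)-X_\star)^2$ satisfies $R\sim\delta/2$ and
$$R\le\delta/2-\delta^{4/3+\epsilon+\epsilon^2+o(1)}.\tag{23}$$

*Solving the system.* Since $q\le h^2\le v^2/t^2$, (22) gives $\mathbb E\eta'=o(\delta)$ and $\mathbb Eq=o(\delta/t^2)$. By the intermediate value theorem, some $\theta\in[t/2,2t]$ solves $\theta(\delta-\mathbb Eq)=t(\delta-\mathbb E\eta')$. Set
$$\sigma^2=1-\frac R\delta,\qquad\chi=\frac{\theta\,\mathbb Eq}\delta,\qquad\rho=\frac{1+t^2\beta^2\,\mathbb Eq^2/\delta}{1+t^2\beta^2},\qquad\lambda=\rho\theta-\chi.$$
Then $\sigma^2\to1/2$ and $\rho\sim t^{-2}$, so $\rho\in(0,1)$ and $\lambda>0$. For these parameters $\Theta(\chi)=\theta$ and $\kappa=1/\rho$, and (8a)–(8d) hold. Theorem 5 gives $R_J=R$.

*The error of the LASSO.* By (3),
$$\delta/2-\mathbb Er_p(X_\star)\le\delta e^{-(p-x_1)_+^2/2}-r_p(0).$$
For $p\ge3x_1$ the right side is at most $\delta^2$. For $p\le3x_1$ we have $r_p(0)\ge\delta^{o(1)}e^{-p^2/2}$. The right side can then be positive only if
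$$x_1(p-x_1)\ge\big(\tfrac23+\tfrac\epsilon2-o(1)\big)\ln\tfrac1\delta.$$
Now
$$\frac{(2/3+\epsilon/2)^2}{2(2/3-\epsilon)}\ge\frac13+\epsilon+\frac{27}{16}\epsilon^2.$$
It follows that $S(1)\ge\delta/2-\delta^{4/3+\epsilon+3\epsilon^2/2}$ for small $\delta$. By (23) and Lemma 2(ii),
$$R_{\ell_1}\ge S(1)\ge\big(1+\delta^{1/3+2\epsilon}\big)R_J.$$
Since $\epsilon$ was arbitrary, the theorem follows. ∎

## VI. Conclusion and Future Work

For Gaussian measurements and a growing number of samples, JOBS is equivalent to the convex program (6), and its error is given by the scalar system (8). Its largest relative gain over the tuned LASSO is $\delta^{1/3+o(1)}$ as $\delta\to0$, whether the samples are drawn with or without replacement.

Three questions are left open. We have not treated a fixed number $K$ of samples. We have not identified the factors hidden in $\delta^{o(1)}$. Finally, Theorems 4 and 5 hold for every $\delta>0$, but we have not found the largest gain at the moderate ratios $m/n\ge1/4$ simulated in [1].

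## VII. Appendix: Proof of Lemma 10

Since $\ln K=o(n)$, concentration for sampling shows that the empirical law over $r$ of $(N_{jr}\wedge B,\,N_{kr}\wedge B)$ tends to the product law, uniformly in $j\ne k$. We condition on samples with this property. Fix $C_0$ such that $\|A\|_{\rm op}\le C_0$ with probability tending to one. Write $\mathcal N(A)=(nK)^{-1/2}\|(d_1,\dots,d_K)\|_{\rm op}$.

### A. Fixed $w$ and $u$

The convergence in probability below is uniform in the deterministic choices $w,u,j,k$. Put
$$R_j=(I+D_jM)^{-1}D_j,\qquad\Sigma_j=W-WA^TR_jAW,\qquad\chi_j=m^{-1}\operatorname{tr}\Sigma_j.$$
Then $0\preceq R_j\preceq D_j$, $0\preceq\Sigma_j\preceq W$ and $(I+D_jM)^{-1}=I-R_jM$.

Let $a_r^T$ be row $r$ of $A$, and let $\mathbf 1_r$ be the $r$th basis vector. A superscript $(r)$ means that the diagonal entry $D_{jr}$ is set to zero. The matrix $R_j^{(r)}$ vanishes on row and column $r$, and $R_j^{(r)}A$ does not depend on $a_r$. The Sherman–Morrison formula gives
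$$(I+D_jM)^{-1}\mathbf 1_r=\frac{\mathbf 1_r-R_j^{(r)}AWa_r}{1+D_{jr}\,a_r^T\Sigma_j^{(r)}a_r}.\tag{24}$$
Gaussian quadratic forms concentrate exponentially, and bounded rank-one changes do not affect normalized traces. So $a_r^T\Sigma_j^{(r)}a_r=\chi_j+o(1)$ for all $r$ simultaneously. By (24), $m^{-1}\operatorname{tr}R_j=1/\Theta_B(\chi_j)+o(1)$.

Removing column $i$ in the same way gives $(\Sigma_j)_{ii}=w_i/(1+w_i\,m^{-1}\operatorname{tr}R_j)+o(1)$. Thus $\chi_j$ solves the truncated version of (5) up to $o(1)$, and so $\chi_j=\chi_B(w)+o(1)$.

Write $d_j=T_ju$, and put $\zeta_{jr}=(\gamma_BD_{jr}-1)/(1+D_{jr}\chi_B)$. Under the limiting law of the multiplicities, its mean is
$$\gamma_B/\Theta_B-(1-\chi_B/\Theta_B)=0.$$
By (24) and the same concentration,
$$(T_j^TT_k)_{rr}=\zeta_{jr}\zeta_{kr}\big(1+m^{-1}\operatorname{tr}(WA^TR_jR_kAW)\big)+o(1).$$

Changing the signs of rows of $A$ preserves its law and conjugates $T_j^TT_k$ by the sign matrix. Over random signs, the off-diagonal part of $u^TT_j^TT_ku$ has mean zero and variance at most $2\|T_j^TT_k\|_F^2=O(n)$. Hence
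$$|d_j^Td_k|\le C\Big|\sum_ru_r^2\zeta_{jr}\zeta_{kr}\Big|+o(n).$$
The error terms are at most $Cn$ when $\|A\|_{\rm op}\le C_0$, so they can be averaged over $j,k$. Finally,
$$\sum_{j,k}\Big(\sum_ru_r^2\zeta_{jr}\zeta_{kr}\Big)^2=\sum_{r,r'}u_r^2u_{r'}^2\Big(\sum_j\zeta_{jr}\zeta_{jr'}\Big)^2\le\sum_{j,k}\Big(\sum_r\zeta_{jr}\zeta_{kr}\Big)^2=o(n^2K^2).$$
The last step uses the product law for $j\ne k$, and $K\to\infty$ for the terms $j=k$. Since $n^2K^2\mathcal N^4\le\sum_{j,k}(d_j^Td_k)^2$, we get $\mathcal N\to0$ in probability.

### B. Uniformity in $w$ and $u$

By part A there is a sequence $\epsilon_n\to0$ such that, for each $(w,u)$, the set
$$\mathcal G=\{A':\ \|A'\|_{\rm op}\le C_0,\ \mathcal N(A')\le\epsilon_n\}$$
has probability at least $1/2$.

Let primes denote quantities computed from $A'$. By (11), $d_j-d_j'=-R_j(M-M')d_j'$. Therefore
$$\|(d_j-d_j')_j\|_F\le C\,\|M-M'\|_F\,\|(d_j')_j\|_{\rm op}.$$
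For $A'\in\mathcal G$ and $\|A\|_{\rm op}\le C_0$, this gives $\mathcal N(A)\le\epsilon_n(1+C\|A-A'\|_F)$. By the Gaussian isoperimetric inequality, for every $b>0$,
$$\mathbb P\big(\|A\|_{\rm op}\le C_0,\ \mathcal N(A)>\epsilon_n(1+Cb)\big)\le e^{-mb^2/2}.$$

When $\|A\|_{\rm op}\le C_0$, the quantity $\mathcal N$ is $C$-Lipschitz in $(w,u)$ for the supremum norm. Here we use the gradient formula for $\gamma_B$ from Section V-A. An $\epsilon$-net in that norm has at most $e^{C(\epsilon)n}$ points. A large constant $b$ and a union bound give $\sup\mathcal N\le C\epsilon+o(1)$ with probability tending to one. Since $\epsilon$ is arbitrary, the lemma follows. ∎
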